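# HOW MANY DATA SURVIVE UNIMODAL TILTING OF A GAUSSIAN KERNEL ESTIMATOR?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hall and Huang (2002) made a kernel density estimator unimodal by reweighting the data, and observed numerically that most of the optimal weights vanish. We prove a limit law for this effect. Suppose the kernel is Gaussian, the bandwidth $h$ is nonrandom and of size $n^{-1/5}$, and the density is twice continuously differentiable on its support $[A,B]$, with a nondegenerate interior mode $m$ and nonzero slope at all other points, including $A$ and $B$. Conditional on the conventional estimator failing to be unimodal, the number of nonzero weights is asymptotic, in probability, to
$$\Big(\frac{81}{256\pi^2}\Big)^{1/3}\{(m-A)^{4/3}+(B-m)^{4/3}\}\,h^{-4/3},$$
and so is of size $n^{4/15}$. We also find the limiting distribution of the retained data. Away from $A$, $m$ and $B$ they reproduce the conventional estimator, up to an additive constant, with error smaller than any power of $1/n$.

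*Key words and phrases:* Biased bootstrap, data compression, heat equation, mode, self-regularisation, sparsity, tilting.

## 1. Introduction

When a kernel density estimate has a few spurious modes close to the true one, it is natural to expect that they are best removed by adjusting the weights of nearby data. The optimal weights behave quite differently. Hall and Huang (2002), building on Hall and Presnell (1999), chose weights to minimise the integrated squared distance from the conventional estimator, subject to unimodality. They found that 36 of 50 weights vanished in a simulated example, and 44 of 63 for the Buffalo snowfall data. They presented this *data compression* as a principal feature of the method, but their theory concerns existence and accuracy. We know of no earlier proof that the number $N$ of retained data is even $o(n)$.

In this paper we determine $N$ to first order, and show where the retained data lie. We treat the Gaussian kernel, nonrandom bandwidths of size $n^{-1/5}$, and smooth, compactly supported densities whose slope vanishes only at a nondegenerate mode. The spurious modes then lie within $O_p(h)$ of the true one. Nevertheless, removing them thins the sample over its whole range, and leaves of order $n^{4/15}$ points.

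Sparsity without a penalty is known for nonparametric maximum likelihood in Gaussian mixtures; see Polyanskiy and Wu (2020) and Han, Shen and Wu (2026). Turner, Liu and Rigollet (2021) compress kernel estimators by design. Those results concern other estimators and give no bound on $N$.

The closest work is in information theory. Abbott and Machta (2019) predicted that the optimal input to a Gaussian channel with amplitude bound $L$ has of order $L^{4/3}$ atoms. Firdaus, Barletta and Dytso (2026) proved a lower bound of that order by weighted energy estimates. Fan, Zou, Gao and Wang (2026) and Li (2026) obtained the exact asymptotics. The half-period phase condition that we use, and the idea that a localised Fourier identity leaves a discrete set of admissible decay rates, appear in those two papers. Our Lemmas 5, 7 and 8 are counterparts of that part of their work.

The main difficulty here is to decide which admissible rate occurs. For the channel this is done using symmetry and exact counts of zeros. In our problem the support is confined to a random set, the feasible set is not convex, and the multiplier of the shape constraint contributes an unknown number of sign changes. We show instead that the faster rates cannot survive a very small displacement of one datum, and therefore have vanishing probability. A second probabilistic argument shows that the retained data are twice as dense as the channel law would suggest.

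## 2. Methodology

Let $X_1,\ldots,X_n$ be independent with density $f$. For a probability vector $p$, put
$$\hat f(x|p)=\frac1h\sum_{i=1}^np_i\,K\Big(\frac{x-X_i}h\Big),\qquad I(p)=\int\{\hat f(x|p)-\hat f(x)\}^2\,dx,$$
where $\hat f$ is the estimator with equal weights. A function is *unimodal* if, for some $\theta$, it is nondecreasing on $(-\infty,\theta]$ and nonincreasing on $[\theta,\infty)$. Let $\hat p$ be any measurable minimiser of $I(p)$ subject to unimodality of $\hat f(\cdot|p)$. This is Hall and Huang's estimator, with the mode optimised along with the weights. Call $X_i$ *retained* if $\hat p_i>0$.

The following heuristic may help in reading the proofs. Measure length in units of $h$. Away from the mode, optimality says that the difference of the two weighted empirical distributions, smoothed twice and shifted by a constant, is nonnegative at all data and zero at those retained. If the retained data form a comb of angular frequency $\omega$, two Gaussian smoothings leave a ripple of amplitude $e^{-\omega^2}$. For constant $\omega$ the ripple has crests at the teeth, where optimality demands troughs. If $\omega$ varies, the phase of the ripple shifts by $\omega\,(\omega^2)'$, which must therefore be an odd multiple of $\pi$. The smallest multiple gives $|(\omega^3)'|=3\pi/2$. Finally, two neighbouring data are needed to position each tooth.

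## 3. Theoretical Properties

Assume that

(i) $K$ is the standard normal density;

(ii) $h$ is nonrandom and $h\asymp n^{-1/5}$;

(iii) $f$ vanishes outside $[A,B]$, has two continuous derivatives on $[A,B]$, and for some $m\in(A,B)$ satisfies $f'>0$ on $[A,m)$, $f'<0$ on $(m,B]$ and $f''(m)<0$.

Condition (iii) is of the type used by Mammen, Marron and Fisher (1992). It holds for the Beta$(2,2)$ density simulated by Hall and Huang, and for normal densities truncated on both sides of the mode.

Let $\mathcal B_n$ be the event that $\hat f$ is not unimodal. Off this event all data are retained. Write $N(\mathcal J)$ for the number of retained data in $\mathcal J$, and $d(x)$ for the distance from $x$ to $\{A,m,B\}$.

**Theorem 3.1.** *Assume* (i)–(iii). *Then $\liminf P(\mathcal B_n)>0$. Conditional on $\mathcal B_n$, for each interval $\mathcal J\subseteq[A,B]$,*
$$h^{4/3}N(\mathcal J)\to\int_{\mathcal J}\Big\{\frac{3\,d(x)}{2\pi^2}\Big\}^{1/3}dx\quad\text{in probability.}$$
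*In particular, in the same sense,*
$$h^{4/3}N\to\Big(\frac{81}{256\pi^2}\Big)^{1/3}\{(m-A)^{4/3}+(B-m)^{4/3}\}.$$
*Moreover, all but $o_p(N)$ of the retained data are adjacent, in the ordered sample, to another retained datum.*

The numerical constant is about $0.318$. The limit depends on $f$ only through $A$, $m$ and $B$. In particular, the limiting density of the retained data vanishes at the mode, where the original data are most plentiful.

Our second result describes how little is lost by the compression.

**Theorem 3.2.** *Assume* (i)–(iii). *There are random variables $\hat\gamma$ such that, for each $\epsilon>0$ and with probability tending to 1, $I(\hat p)\le n^{\epsilon-1}$ and*
$$|\hat f(x|\hat p)-\hat f(x)-\hat\gamma|\le\exp\Big(-\tfrac12h^{-2/3}\big[\{3\pi d(x)/2\}^{2/3}-\epsilon\big]\Big)\quad\text{for all }x\in[A,B].$$

Hall and Huang attributed changes far from the mode mainly to the constraint $\sum p_i=1$. Theorem 3.2 makes this precise: the change is essentially an additive constant, although almost all the data have been discarded.

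These are first-order limits, and we make no claim about their accuracy in small samples. Other kernels, data-driven bandwidths and tails excluded by (iii) are not covered.

## 4. Technical Arguments

### 4.1. Notation and optimality conditions

By a change of scale, take $[A,B]=[0,1]$. Put
$$R=1/h,\qquad\rho=R^{1/3},\qquad D=\rho^{0.01},\qquad\ell=\rho^{1.9},$$
so that $n\asymp R^5$. The rescaled data $x_i=RX_i$ have density $q(x)=f(x/R)/R$. Call $0$, $mR$ and $R$ the *sources*, and $\mathcal C=[mR-D,mR+D]$ the *core*.

Let $\phi_t$ be the $N(0,t)$ density and $G_t$ convolution with it. Let $\mu_0$ and $\mu$ place masses $1/n$ and $\hat p_i$ at $x_i$, and put
$$g_0=G_1\mu_0,\qquad g=G_1\mu,\qquad\Gamma=g-g_0.$$
Then $I(\hat p)=R\|\Gamma\|^2$, where $\|\cdot\|$ is the $L_2$ norm.

Generic positive constants are denoted by $C$ and $c$. A quantity is *negligible* if it is $O(e^{-k\rho^2})$ for every $k$. Deterministic statements concern arbitrary sequences of samples with $n\to\infty$.

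**Lemma 1.** *We have $\liminf P(\mathcal B_n)>0$. With probability tending to 1 the sample is* regular*, meaning that the following hold, with $b_n=(\log n)^{1/4}$.*

(R1) *For $x\in[0,R]$ with $|x-mR|\ge b_n$, we have $(mR-x)g_0'(x)\ge cR^{-3}(x-mR)^2$. For $|x-mR|\le b_n$, we have $|g_0'|+|g_0''|\le R^{-3}\log n$.*

(R2) *The data are distinct. In a fixed partition of $[1,R-1]$ into equal cells of length $\asymp R^{-2.9}$, each cell $J$ satisfies $|\mu_0(J)/\int_Jq-1|\le R^{-0.01}$.*

(R3) *If $g_0$ is not unimodal, there are $y<y'$ in $\mathcal C$ with $g_0'(y)\le-1/n$ and $g_0'(y')\ge1/n$.*

*Proof.* Put $Z_n(y)=R^3g_0'(mR+y)$. By (iii), $-y\,EZ_n(y)\ge cy^2$ when $|y|\ge C$ and $mR+y\in[0,R]$. For $|y|\le b_n$ we have $EZ_n=O(b_n)$ and $EZ_n'=O(1)$.

The process $Z_n$ and each of its derivatives have bounded variance. By Sobolev's inequality, their centred suprema over unit intervals have bounded second moments. Summing Chebyshev bounds over these intervals shows that the first inequality in (R1) holds for all $|y|\ge k$ with probability $1-O(1/k)$. The second inequality follows in the same way. Since $q\ge cR^{-2}$ on $[1,R-1]$, each cell has expected count at least $cR^{0.1}$, and Chernoff's bound gives (R2).

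Along subsequences on which $nh^5$ converges, $Z_n$ converges weakly in $C^1[-k,k]$ to $Z(y)=f''(m)y+Z_0(y)$. Here $Z_0$ is a smooth stationary Gaussian process with nondegenerate bivariate laws. Thus $P\{Z(0)<0<Z(1)\}>0$, which proves the first assertion.

By Bulinskaya's lemma (Azaïs and Wschebor (2009), Chapter 1), a $C^1$ process with bounded marginal densities almost surely has no zero in common with its derivative. So the critical values of $Z_n$ on $[-k,k]$ are bounded away from zero in probability. Suppose $Z_n$ has the correct sign for $|y|\ge k$ and $g_0$ is not unimodal. Then $Z_n$ has a negative local minimum followed by a positive local maximum in $(-k,k)$. Letting $k\to\infty$ gives (R3). ∎

From now on all samples are regular.

**Lemma 2.** *Let $\theta\in\mathcal C$ and $1\le b\le2D$, and suppose $|r'|+|r''|\le\epsilon$ on $[\theta-b,\theta+b]$. There is a positive measure $\psi$ on the data, of mass at most $C\epsilon e^{b^2}$, such that $(\theta-x)(r+G_1\psi)'(x)\ge0$ for $|x-\theta|\le b$, and $(\theta-x)(G_1\psi)'(x)\ge0$ for $|x-\theta|\ge1/2$.*

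*Proof.* Choose data $y_\pm$ with $\pm(y_\pm-\theta)\in[1/5,1/4]$. Let $\psi_0$ be the probability measure on them for which $(G_1\psi_0)'(\theta)=0$. Both kernels are strictly concave on $|x-\theta|\le1/2$ and monotone on either side, so
$$(G_1\psi_0)'(x)/(\theta-x)\ge ce^{-(x-\theta)^2}.\tag{4.1}$$
Place mass $O(\epsilon)$ at one of $y_\pm$ to cancel $r'(\theta)$, and add $C\epsilon e^{b^2}\psi_0$. ∎

Take $r=g_0$, $\theta=mR$ and $b=b_n$. After normalisation $\mu_0+\psi$ is feasible, so
$$\|\Gamma\|\le R^{-3+o(1)}.\tag{4.2}$$
Splitting the Fourier integral at $|\xi|=\log n$ shows that $G_t(\mu-\mu_0)$ and its derivative are uniformly bounded by $R^{-3+o(1)}$, for $1-1/\rho\le t\le1$. By (R1), the mode $\theta$ of $g$ is within $D/2$ of $mR$, and $|g'|\ge R^{-3}$ on $[0,R]$ outside the interior of $\mathcal C$. Also:

(∗) A positive mixture of kernels at the data, with derivative uniformly within $R^{-3+o(1)}$ of $g_0'$, is unimodal if it is unimodal on $\mathcal C$.

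**Lemma 3.** *Put $\gamma=\langle\Gamma,g\rangle$, $\eta=\mu-\mu_0-\gamma\,dx$ and $u_t=G_t\eta$. Then $|\gamma|\le R^{-7/2+o(1)}$. There is a distribution $S$, satisfying $|S(\varphi)|\le e^{5D^2}\sup_{\mathcal C}(|\varphi'|+|\varphi''|)$, such that $U=u_2+G_1S$ obeys*
$$U(x_i)\ge0,\qquad\hat p_i\,U(x_i)=0\qquad(1\le i\le n).\tag{4.3}$$

*Proof.* By (R1) and (R2), $\sup g_0=O(1/R)$. Hence $\|g\|=O(R^{-1/2})$, which bounds $\gamma$.

Put $k(x,y)=\{\phi_1'(\theta-y)-\phi_1'(x-y)\}/(x-\theta)$. The measure $\mu$ is a local, and hence global, minimiser of the convex problem with shape constraints
$$\int\phi_1'(\theta-y)\,\mu(dy)=0,\qquad\int k(x,y)\,\mu(dy)\ge0\quad(x\in\mathcal C).$$
By (4.1), $\psi_0$ satisfies the equality and satisfies the inequalities strictly. The remaining constraints are polyhedral. The Lagrange multiplier theorem therefore gives reals $\gamma,\beta$ and a measure $\nu\ge0$ on $\mathcal C$, with $\iint k\,d\nu\,d\mu=0$, such that
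$$U(y)=G_1\Gamma(y)-\gamma-\beta\phi_1'(\theta-y)-\int k(x,y)\,\nu(dx)$$
satisfies (4.3). Integrating against $\mu$ identifies $\gamma$. Integrating against $\psi_0$ gives $\nu(\mathcal C)\le Ce^{4D^2}$, and evaluating at $y_\pm$ then gives $|\beta|\le Ce^{4D^2}$. ∎

For fixed $r>0$ it follows that
$$|G_rS(x+iy)|\le C_r(D+|x-mR|+|y|)^2\exp\Big\{5D^2+\frac{y^2-\operatorname{dist}(x,\mathcal C)^2}{2r}\Big\}.\tag{4.4}$$
Thus $|U(x+iy)|\le C(1+y^2)e^{6D^2+y^2/2}$. Moreover $U-u_2$ is negligible when $\operatorname{dist}(x,\mathcal C)\ge\ell/3$ and $y=O(\rho)$.

### 4.2. Gaussian smoothing

In this subsection $\eta$ is any signed measure with variation at most $C$ on unit intervals, and $u_t=G_t\eta$, with $u_0=\eta$. For $1/2\le r\le s\le2$,
$$|u_s(x+iy)|\le Ce^{y^2/2s},\qquad u_r(x)=\int u_s(x+iy)\,\phi_{s-r}(y)\,dy.\tag{4.5}$$
For $\tau>2$ and $0\le r,s\le2$, computing $u_{\tau+s}(b+i\tau\xi)$ from $u_s$ and from $u_r$ gives
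$$\Big|\int\phi_\tau(x-b)e^{i\xi x}u_s(x)\,dx\Big|\le\exp\Big\{\frac{(r-s)\tau\xi^2}{2(\tau+s-r)}\Big\}\int\phi_{\tau+s-r}(x-b)\,|u_r(x)|\,dx.\tag{4.6}$$
Completing the square gives
$$G_t\{\phi_\tau(\cdot-b)\eta\}(x)=\phi_{\tau+t}(x-b)\,u_{t\tau/(\tau+t)}\Big(x-\frac{t(x-b)}{\tau+t}\Big).\tag{4.7}$$

**Lemma 4.** *Let $1\le s\le2$ and $1/2\le r\le s$.*

(a) *Suppose $0\le\omega=O(\rho)$ and $|u_s|\le e^{-s\omega^2/2}$ at real points within $\rho^{1.1}$ of $x$. Then $|u_s(x+iy)|\le Ce^{-s\omega^2/2+\omega|y|}$ for $|y|\le s\omega$, and $|u_r(x)|\le Ce^{-r\omega^2/2}$.*

(b) *For each $k$ there is $k'$, not depending on $r$ or $s$, with this property. If $|u_s|\le e^{-k'L^2}$ on an interval of length $L\ge1$, then $|u_r|\le e^{-kL^2}$ within $kL$ of that interval.*

*Proof.* (a) Consider $u_s(z)e^{i\omega z+s\omega^2/2}$ in the strip $0\le\operatorname{Im}z\le s\omega$. It is bounded by $C$ on the upper edge, and on the lower edge within $\rho^{1.1}$ of $x$. On the rest of the boundary it is at most $e^{C\rho^2}$, and that part has harmonic measure $O(e^{-c\rho^{0.1}})$ from $x+iy$. The two-constants theorem gives the first bound. Insert it in the integral in (4.5), using the growth bound for $|y|>s\omega$, to obtain the second.

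(b) Apply the two-constants theorem in a disc of radius $CL$, with $C$ large, slit along the interval. Then use (4.5). ∎

Given an interval or half-line $J$, and $\tau\to\infty$ with $\tau\le\rho^{3/2}$, define
$$\chi=G_\tau1_J,\qquad\Delta(x)=\operatorname{dist}(x,\partial J),$$
$$\bar u(x)=e^{-\rho^2\sqrt\tau}+\sup\{|u_r(x')|:\ |x'-x|\le\rho,\ 1-2/\tau\le r\le1\}.$$
Unless stated otherwise, $\tau=\rho^{3/2}$. By Lemma 4(a), if $|u_2|\le Y$ within $2\rho^{1.1}$ of $x$, and $Y\ge e^{-C\rho^2}$, then
$$\bar u(x)^2\le Ye^{C\rho^2/\tau}.\tag{4.8}$$
Integrate (4.7) over $b\notin J$ if $x\in J$, and over $b\in J$ otherwise, treating $|x-b|>\rho\tau/2$ separately. For $1-1/\tau\le t\le1$ and $|x'-x|\le\rho/2$ this gives
$$|G_t(\chi\eta)-1_Ju_t|(x)+|\chi u_t-1_Ju_t|(x)\le C\,\bar u(x')\,e^{-\Delta(x)^2/3\tau}.\tag{4.9}$$

For a weight $V(x)=\exp(ax-x^2/2T)$, where $T\le\infty$, put
$$Q(s)=\int(\chi Vu_2)(x+s)\,\eta(dx),\qquad\mathcal E=\sup_xV(x)\,\bar u(x)^2e^{-\Delta(x)^2/4\tau}.$$
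We call $\mathcal E$ the *edge term*. In our applications, points with $\Delta\ge\ell$ contribute negligibly to it, relative to the value of $V$ on $\partial J$.

Let $\lambda\in(0,1]$ solve $1-\lambda^2=2\lambda/T$, and put $t=2\lambda/(1+\lambda)$. Gaussian integration gives
$$V(x)\phi_2(x-y)=\lambda^{1/2}e^{ta^2/2}\int V(z)^\lambda\,\phi_t\{z+t(a-z/T)-x\}\,\phi_t(z-y)\,dz,$$
and therefore
$$Q(s)=\lambda^{1/2}e^{ta^2/2}\int V(z)^\lambda\,G_t\{\chi(\cdot+s)\eta\}\{z+t(a-z/T)-s\}\,u_t(z)\,dz.\tag{4.10}$$
When $T=\infty$ we have $\lambda=t=1$.

**Lemma 5.** *Suppose $0\in J$, $|J|=o(R)$ and $a=O(1/\rho)$. Suppose either $T=\infty$, or $T=\rho^{3.6}$ and $|J|\le2\rho^{2.5}$. Assume $|u_2|\le e^{-\omega^2+o(\rho^2)}$ within $\ell$ of $J$, where $0\le\omega=O(\rho)$. Let $Y\ge e^{-\omega^2-o(\rho^2)}$ and $Y\ge R\mathcal E$. Then, with $E=\int\chi^2Vu_t^2$ and for $s=O(1/\rho)$,*
$$Q(s)=E\cos\{\omega(a-s)\}+o(E+Y).$$

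*Proof.* Put $y=\chi V^{1/2}u_t$, so that $E=\|y\|^2$. For $b\in J$, the function $V^{1/2}\phi_\tau(\cdot-b)$ is $e^{o(\rho^2)}$ times a normal density with variance asymptotic to $\tau$ and centre within $\rho$ of $b$. Apply (4.6) with $r=0$ and $r=2$, and integrate over $b$. The Fourier transform of $y$ then satisfies
$$|\hat y(\xi)|\le e^{o(\rho^2)}\min\big[e^{-\{1-o(1)\}\xi^2/2},\ e^{\{1+o(1)\}\xi^2/2-\omega^2}\big].$$
Hence, for each $\epsilon>0$,
$$\int_{||\xi|-\omega|>\epsilon\rho}(1+\xi^2)\,|\hat y(\xi)|^2\,d\xi=o(Y).\tag{4.11}$$
In particular $\|y'\|^2=O\{\rho^2(E+Y)\}$.

In (4.10), points further than $\ell$ from $J$ contribute negligibly. At the other points, $t(a-z/T)=a+o(1/\rho)$ and $V^\lambda\sim V$, and shifts of size $O(1/\rho)$ change $V$ by a factor $1+o(1)$. By (4.9), replacing the last two factors in (4.10) by $\chi u_t$, at the same arguments, costs $O(\sqrt\tau\,\mathcal E)=o(Y)$. The bound on $\|y'\|$ now gives
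$$Q(s)=\int y(z+a-s)\,y(z)\,dz+o(E+Y).$$
Parseval's identity and (4.11) complete the proof. ∎

### 4.3. Admissible rates of decay

We return to the measure $\eta$ of Lemma 3.

**Lemma 6.** *Let $W$ be entire, positive on the real line, and bounded by $e^{C\rho^2}$ on $|\operatorname{Im}z|\le\rho$. Put $F=WU$ and $Z=\sup_{\mathbb R}|F|$. Suppose $Z\ge e^{-C\rho^2}$, and that the suprema of $|F|$ over the sets $[k,k+1]\setminus[2,R-2]$, $k\in\mathbb Z$, sum to at most $Z/n$. Then $F\ge Z/2$ at some datum, $\int F\ge cZ/\rho$, and $M\equiv\int Fq\ge cZR^{-7/3}$. Moreover, for $s=O(1/\rho)$,*
$$\int F\,d\eta=-\{1+o(1)\}M,\qquad\int F(x+s)\,\eta(dx)\ge-\{1+o(1)\}M.$$

*Proof.* The three-lines theorem gives $|F(x+iy)|\le Ze^{C\rho|y|}$ for $|y|\le\rho$. So $|F'|\le C\rho Z$ on the real line, and $F$ oscillates by at most $ZR^{-2.56}$ on each cell. Every cell contains a datum, so (4.3) gives $F\ge-ZR^{-2.56}$ everywhere. Hence $F\ge Z/2$ on a subinterval of $[1,R-1]$ of length $c/\rho$. Since $q\ge cR^{-2}$ there, the first three claims follow, and $\int|F|q\sim M$.

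By (R2), and since $q(x-s)/q(x)\to1$ uniformly on $[1,R-1]$, we have $\int F(x+s)\,\mu_0(dx)\sim M$. Also $|\gamma|\int|F|\le ZR^{-5/2+o(1)}=o(M)$. Finally, $\int F\,d\mu=0$ and $\int F(x+s)\,\mu(dx)\ge-ZR^{-2.56}$. ∎

**Lemma 7.** *Let $J$, $V$ and $\omega$ be as in Lemma 5, with $J\subset[0,R]$ at distance at least $\ell$ from the sources; the origin for $V$ may be any point of $J$. If $Z=\sup|\chi Vu_2|$ satisfies $Z\ge e^{-\omega^2-o(\rho^2)}$ and $Z\ge n\mathcal E$, then $\cos(a\omega)\to-1$.*

*Proof.* We have $|\chi(x+iy)|\le e^{y^2/2\tau}\chi(x)$, and $\chi V(U-u_2)$ is negligible. So Lemma 6 applies with $W=\chi V$, and Lemma 5 applies with $Y=M$. Taking $s=0$ gives $M\le\{1+o(1)\}E$ and $\cos(a\omega)=-M/E+o(1)$. In particular $\omega\ge c\rho$. Taking $s=a+\pi/\omega$ then gives $E\le\{1+o(1)\}M$. ∎

Define $w_n(\xi)=-\rho^{-2}\log|u_2(R\xi)|$ on $[0,1]$. Every subsequence has a further subsequence that epi-converges to a lower semicontinuous function $w:[0,1]\to[0,\infty]$ (Dal Maso (1993), Chapter 8). This means that $\liminf w_n(\xi_n)\ge w(\xi)$ whenever $\xi_n\to\xi$, and that $w_n(\xi_n)\to w(\xi)$ for some such sequence. Put
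$$H=2w^{3/2}/(3\pi),\qquad w_*=(3\pi d/2)^{2/3}.$$

**Lemma 8.** *If $\psi\in C^2$ and $H-\psi$ has a finite local minimum at $\xi\notin\{0,m,1\}$, then $\psi'(\xi)$ is an odd integer.*

*Proof.* Suppose first that $w-\psi$ has a finite local minimum at $\xi$, which we may take to be strict. Then $w_n-\psi$ has minimisers $\xi_n\to\xi$ over a fixed neighbourhood, with $w_n(\xi_n)\to w(\xi)$. Move the origin to $R\xi_n$ and put $a=\psi'(\xi_n)/\rho$. Then
$$|u_2(x)|\le|u_2(0)|\exp(-ax+Cx^2/\rho^4)\qquad(|x|\le cR).$$
Take $T=\rho^{3.6}$, $J=[-\rho^{2.5},\rho^{2.5}]$ and $\omega=\rho\,w(\xi)^{1/2}$. By (4.8), $\mathcal E\le|u_2(0)|\exp(-c\rho^{1.4})$. Lemma 7 gives $\cos\{\psi'(\xi)w(\xi)^{1/2}\}=-1$.

Taking $\psi$ constant shows that $w>0$ off $\{0,m,1\}$. The chain rule now transfers the conclusion to $H$. ∎

Between consecutive points of $\{0,m,1\}$, the function $H$ dominates every smooth $\psi$ that vanishes at both ends and has $|\psi'|<1$. Otherwise $H-\psi$ would have a negative interior minimum, contrary to Lemma 8. Thus $H\ge d$. Consequently, uniformly over regular samples and $x\in[0,R]$,
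$$|u_2(x)|\le\exp\{-\rho^2w_*(x/R)+o(\rho^2)\}.\tag{4.12}$$

**Proof of Theorem 3.2.** The bound on $I(\hat p)$ follows from (4.2). Since $u_1=\Gamma-\gamma$, the second bound follows from (4.12) and Lemma 4(a), with $\hat\gamma=R\gamma$. ∎

### 4.4. Behaviour near the sources

**Lemma 9.** *Suppose $g_0$ is not unimodal. If $s$ is a source and $L\ge D$, then the suprema of $|u_1|$ and $|u_2|$ over each of the intervals $s\pm[L,2L]$ are at least $e^{-CL^2}$.*

*Proof.* By Lemma 4(b), it suffices to find a point within $CD$ of each source at which $|u_1|\ge e^{-CD^2}$. Since $g$ is unimodal, (R3) gives $\sup_{\mathcal C}|u_1'|\ge1/n$. As $u_1''$ is bounded, $|u_1|\ge n^{-3}$ somewhere within distance 1 of $\mathcal C$. This deals with $mR$. For the other sources it suffices to prove $|\gamma|\ge e^{-CD^2}$, because $\Gamma$ has Gaussian tails outside $[0,R]$.

On $mR+[2D,3D]$, Lemma 4(b) gives $\sup|u_{1+r}|\ge e^{-C_1D^2}$, uniformly in $0\le r\le1$. By (4.4), we may fix $r>0$ so small that $|G_rS|\le\frac12e^{-C_1D^2}$ there. Now
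$$(u_{1+r}+G_rS)(x)=\int U(x+iy)\,\phi_{1-r}(y)\,dy.$$
The proof of Lemma 4(b) therefore shows that $\sup|U|\ge e^{-CD^2}$ on that interval.

Take $J=[mR/2,(1+m)R/2]$. By Lemma 6, $\int\chi U\ge e^{-CD^2}$. Since $\int\Gamma=0$ and $S(G_1\chi)$ is negligible,
$$e^{-CD^2}\le|\langle G_1(1-\chi),\Gamma\rangle|+R|\gamma|.\tag{4.13}$$
On the other hand, (4.3) gives
$$\langle G_1\{(1-\chi)(\mu-\mu_0)\},\Gamma\rangle=\int(1-\chi)(U+\gamma-G_1S)\,d(\mu-\mu_0)\le2|\gamma|+e^{-\rho^2}.$$
Put $\delta=|\gamma|+e^{-c\rho^2}$. By (4.12) and Lemma 4(a), $G_r(\mu-\mu_0)=O(\delta)$ within $2\ell$ of $\partial J$, for $1/2\le r\le1$. Applying (4.9) to $\mu-\mu_0$ gives $\int_{J^c}\Gamma^2\le CR\delta$. The integral of $|\Gamma|$ outside $[-R,2R]$ is negligible, so the right side of (4.13) is at most $CR\delta^{1/2}$. Thus $|\gamma|\ge e^{-CD^2}$. ∎

The next lemma excludes very abrupt decay.

**Lemma 10.** *Suppose $g_0$ is not unimodal. Let $s$ be a source and $s\le x^*<R$, with no source in $(s,x^*+4\ell]$. If $|u_2|\le e^{-\omega^2}$ on $[x^*,x^*+4\ell]$, where $\omega\asymp\rho$, then $x^*-s\ge c\rho^{1.95}$, and $|u_2|\le e^{-\omega^2+o(\rho^2)}$ on $[x^*-10\ell,x^*]$.*

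*Proof.* Move the origin to $s$. Take $a=\rho^{0.05}$, $V=e^{ax}$ and $J=(-\infty,x^*+2\ell]$. Put
$$E=\int_JVu_1^2,\qquad Z=\sup|\chi VU|,\qquad Y=\exp(ax^*-\omega^2+\rho^{1.96}).$$
By (4.8), $ne^{a^2}\mathcal E\le Y$. From (4.9), (4.10) and the Cauchy–Schwarz inequality,
$$Q(a)=e^{a^2/2}E+O(Y),\qquad|Q(0)|\le E+O(Y).\tag{4.14}$$

By (4.4), the suprema of $\chi V|G_1S|$ over unit intervals sum to at most $Y_1\equiv e^{a^2/2+CaD}+Y$. The same bound holds for $\chi V|U|$ outside the translate of $[2,R-2]$. If $Z\ge nY_1$, Lemma 6 applies with $W=\chi V/V(x^*)$ and gives $Z\le n|\int\chi VU\,d\eta|$. In either case, therefore,
$$Z\le Cn(E+Y_1).$$
The first part of (4.14) gives $e^{a^2/2}E\le C(Z+Y_1)$. Since $n=o(e^{a^2/2})$, these inequalities imply $E\le e^{CaD}+Y$.

Now apply Lemma 9 with $L$ a small fixed multiple of $a$. As $u_1'$ is bounded, $E\ge e^{aL-CL^2}\ge e^{ca^2}$, which is much larger than $e^{CaD}$. Hence $Y\ge E/2\ge1$ and $Z\le e^{a^2}Y$. The first inequality bounds $x^*$ from below. The second bounds $u_2$, because $a\ell=o(\rho^2)$. ∎

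### 4.5. Selecting the slowest rate

We first find a substitute for convexity. Call the constrained estimators $g,g^*$ from two samples *compatible* if $(1-\lambda)g+\lambda g^*+r$ is unimodal, with mode in $\mathcal C$, for some $\lambda\in(0,1)$ and some $r$ satisfying $|r'|+|r''|\le C\lambda(1-\lambda)e^{-R}$.

**Lemma 11.** *Among any $e^{D^3}$ or more regular samples, two have compatible estimators.*

*Proof.* We use Landau's lemma (Titchmarsh (1986), Section 3.9). If $F$ is analytic and $|F/F(z_0)|<e^M$ on $|z-z_0|\le r$, where $M>1$, then
$$F'/F=\sum_j(z-z_j)^{-1}+O(M/r)\qquad(|z-z_0|\le r/4),$$
the sum being over the zeros within $r/2$ of $z_0$. Take $F=g'$, $z_0=mR+D$ and $r=12D$, so that $M=O(D^2)$. By Jensen's formula, some $k=O(D^2)$ bounds both the number of these zeros and the remainder.

Call $t\le1/(100k)$ *clear* for $g$ if no $|z_j-\theta|$ lies in $[t/100,100kt]$. For such $t$, consider $\log|g'(\theta\pm x)|$ on $t/8\le x\le t$. Each zero within $t/100$ of $\theta$ contributes at least $1/(2t)$ to its derivative, and $\theta$ is one such zero. All other terms contribute at most $1/(40t)$ in absolute value, throughout $[0,t]$. On $[0,t/8]$, each factor belonging to a nearby zero is at most a third of its value at $t/2$. Therefore
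$$|g'(\theta\pm x)|\le|g'(\theta\pm t/2)|\le|g'(\theta\pm x')|\qquad(0\le x\le t/2\le x'\le t).$$

Suppose $t=|\theta^*-\theta|$ is clear for both $g$ and $g^*$. Choose $\lambda$ so that $(1-\lambda)g+\lambda g^*$ has zero derivative at $(\theta+\theta^*)/2$. The last display shows that this mixture is unimodal. If instead $t\le e^{-R}$, take $\lambda=1/2$ and choose $r$ to translate $g^*$ so that the modes agree.

The values $t\in[e^{-R},D]$ that are not clear meet $O(D^2\log D)$ of the $O(R)$ dyadic ranges $[2^i,2^{i+1})$. Classify samples by this collection of ranges. There are $\exp\{O(D^2\log^2R)\}$ classes. A set of reals whose pairwise distances lie in $j$ dyadic ranges has at most $2^j$ elements, by bisection and induction. Hence a pairwise incompatible family has fewer than $e^{D^3}$ members. ∎

Call a datum $x_i$ *$(\delta,\epsilon)$-steep* if $[x_i-5\ell,x_i+\delta R]$ contains no source and, for some integer $\omega\in[\delta\rho,\rho/\delta]$,
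$$u_2(x_i)\ge e^{-\omega^2-\epsilon\rho^2},\qquad|u_2(x_i+y)|\le\exp\Big(-\omega^2-\frac{5\pi y_+}{2\omega}+\epsilon\rho^2\Big)\quad(-5\ell\le y\le\delta R).$$
Steepness to the left is defined, and treated, by reflection.

**Lemma 12.** *For each $\delta>0$ there is $\epsilon>0$ such that the following is impossible for large $n$. Two regular samples have compatible estimators and differ only in one datum, with values $x_1$ and $x_1^*$; no other datum lies between these values; $|x_1-x_1^*|\ge e^{-\rho}$; and both values are $(\delta,\epsilon)$-steep in their samples, with the same $\omega$.*

*Proof.* Otherwise there is a sequence of such pairs with $\epsilon\to0$. Place the origin midway between $x_1$ and $x_1^*$, which are less than 1 apart by (R2). Use stars for the second sample, and put
$$\zeta=\eta^*-\eta,\quad v_t=G_t\zeta,\quad\tilde\gamma=\gamma^*-\gamma,\quad\sigma=\zeta+\tilde\gamma\,dx,\quad z=G_1\sigma=\Gamma^*-\Gamma,\quad\Lambda=\|z\|.$$
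Let $W(x)=\exp\{(x_1^2-x^2)/2\tau\}$, with $\tau=\rho^{3/2}$. Then $W=1$ at $x_1$ and $x_1^*$, and $W\le1$ at all other data.

*Step 1: the displacement has a detectable effect.* Put $k(x)=(x-x_1^*)^2W(x)u_2(x)$. Up to negligible terms, $k$ is nonnegative on both samples and vanishes on the support of $\mu$. Hence
$$\int k\,d\sigma\ge k(x_1)/(2n)\ge e^{-\omega^2-o(\rho^2)}.$$
Direct integration gives $|\hat k(\xi)|\le e^{-\omega^2+o(\rho^2)}$. Shifting the contour by $2|\xi|$ and using (4.5) gives $|\hat k(\xi)|\le e^{o(\rho^2)-\{1-o(1)\}\xi^2}$. By Parseval's identity,
$$\Big|\int k\,d\sigma\Big|\le C\|\hat k\,e^{\xi^2/2}\|\,\Lambda\le e^{-\omega^2/2+o(\rho^2)}\Lambda.$$
Therefore
$$\Lambda\ge e^{-\omega^2/2-o(\rho^2)}.\tag{4.15}$$

Steepness and Lemma 4(a) now give $|v_1|\le\Lambda/n$ on $[\delta R/4,\delta R/2]$. Since $z=v_1+\tilde\gamma$, it follows that $|\tilde\gamma|\le C\Lambda R^{-1/2}$. Split the Fourier integral for $z$ at $|\xi|=C\rho$, and then apply Lemma 4(a) with $s=1$. On the whole line we obtain
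$$|v_1|\le C\rho\Lambda,\qquad|v_1'|\le C\rho^2\Lambda,\qquad\bar v\le\Lambda e^{C\sqrt\rho}.\tag{4.16}$$

*Step 2: the effect is felt close to the origin.* Put $z_0=G_1(W\sigma)$ and $\kappa=\int W\,d\sigma$. By (4.6) with $\xi=0$,
$$|\kappa|\le e^{-\omega^2+o(\rho^2)}+C|\tilde\gamma|\sqrt\tau=o(\Lambda).$$
Take $\lambda$ from the definition of compatibility. The measure
$$\mu+\lambda(1-W)\sigma=\mu+\lambda(1-W)(\mu^*-\mu)$$
is positive and is supported on the first sample. Its smoothing is $g+\lambda(z-z_0)$. Within $2D$ of the core, this differs from a unimodal function by a term whose first two derivatives are $\lambda$ times negligible. Its derivative is everywhere within $R^{-3+o(1)}$ of $g_0'$, by (4.7) and the bounds following (4.2).

By Lemma 2 and (∗), adding mass $\lambda$ times a negligible amount makes it unimodal. After normalisation we obtain the feasible estimator $g+\lambda'(z-z_0+\kappa g+r)$, where $\lambda'\sim\lambda$ and $\|r\|$ is negligible. Optimality of $g$ gives, up to a negligible error,
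$$2\langle\Gamma,z-z_0\rangle+2\kappa\gamma+\lambda'\|z-z_0+\kappa g\|^2\ge0.$$
The second sample gives the corresponding inequality, with $1-\lambda$ in place of $\lambda$ and the signs of $z,z_0,\kappa$ reversed. Adding the two,
$$2\langle z,z-z_0\rangle\le\{1+o(1)\}\|z-z_0\|^2+o(\Lambda^2).$$
This forces $\|z_0\|\ge\Lambda/2$.

By (4.7), $z_0(x)=(G_1W)(x)\{v_t(tx)+\tilde\gamma\}$, where $t=\tau/(\tau+1)$. The term in $\tilde\gamma$ has norm $o(\Lambda)$. So does the part of $z_0$ on $|x|>\rho^{1.1}$, by (4.16). Thus $|v_t|\ge\Lambda/\rho$ somewhere in $|x|\le\rho^{1.1}$. By Lemma 4(a), $|v_1|\ge\Lambda e^{-C\sqrt\rho}$ somewhere in $|x|\le2\rho^{1.1}$. With (4.16) this gives
$$\int_{|x|\le3\rho^{1.1}}v_1^2\ge\Lambda^2e^{-C\sqrt\rho}.\tag{4.17}$$

*Step 3: three weights give a contradiction.* Put $a_j=(j-\frac34)\pi/\omega$ for $j=1,2,3$, and $Y=\Lambda^2\exp(-\rho^{0.8})$. Take $J=[-3\ell,L]$, where $L/R\to0$ so slowly that $L/\rho$ dominates all the $o(\rho^2)$ terms in this proof.

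For $V=e^{a_jx}$, the left end of $J$ contributes at most $\Lambda^2\exp(-c\rho^{0.9})$ to the edge term of $\zeta$, by (4.16). The right end contributes at most $\exp\{-\omega^2-\pi L/(4\omega)+o(\rho^2)\}$, by steepness and (4.8). In view of (4.15), both are less than $Y/R$. By (4.17), $E_j\equiv\int\chi^2e^{a_jx}v_1^2\ge Y$. Lemma 5 therefore gives
$$\int\chi e^{a_jx}v_2\,d\zeta=\{(-1)^{j-1}2^{-1/2}+o(1)\}E_j.$$
Define
$$k_1(x)=e^{a_1x}(e^{\pi x/\omega}-e^{\pi x_1/\omega})(e^{\pi x/\omega}-e^{\pi x_1^*/\omega})=e^{a_1x}-\beta e^{a_2x}+e^{a_3x},$$
where $\beta\ge2$. All three terms contribute positively, so $\int\chi k_1v_2\,d\zeta\ge Y$.

However, $k_1$ vanishes at $x_1$ and $x_1^*$, and is nonnegative at every other datum. At those data (4.3) gives
$$\{U^*(x_i)-U(x_i)\}(\hat p_i^*-\hat p_i)\le0.$$
So the atoms of $\zeta$ contribute at most a negligible amount. The continuous part contributes at most $|\tilde\gamma|e^{-\omega^2+o(\rho^2)}$, which is $o(Y)$ by (4.15). This is a contradiction. ∎

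**Lemma 13.** *There are events of probability tending to 1 such that, along any sequence of samples lying in these events and in $\mathcal B_n$, the functions $w_n$ epi-converge to $w_*$.*

*Proof.* Fix $\delta$, and take $\epsilon$ from Lemma 12. Fix also $\omega$, the data $x_2,\ldots,x_n$, and one gap between them. Consider the values of $x_1$ in that gap for which the sample is regular and $x_1$ is steep with this $\omega$. By Lemmas 11 and 12, this set cannot contain $e^{D^3}$ points separated by $e^{-\rho}$. Its measure is therefore $O(e^{D^3-\rho})$.

Summing over gaps, indices, $\omega$ and the two directions shows that a regular sample with a steep datum has probability $O(n^3e^{D^3-\rho})\to0$. By diagonalisation, there are events of probability tending to 1 on which the sample is regular and, for each $\delta=1/k$, eventually has no $(\delta,\epsilon(\delta))$-steep datum.

Consider a subsequential limit $H$ for such samples. We know that $H\ge d$. Suppose $H(\xi_1)>d(\xi_1)$ for some $\xi_1$. By Lemma 9, $\xi_1\notin\{0,m,1\}$. By reflection, assume that $d(\xi_1)=\xi_1-s$ with $s\in\{0,m\}$.

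Choose a smooth $\psi$ with $\psi(s)=0$, $\psi'(s)=2.9$, $1<\psi'<3$ on $[s,\xi_1]$, and $\psi(\xi_1)<H(\xi_1)$. By Lemma 8, $H\ge\psi$ on this interval. So $H(\xi)\ge2.8(\xi-s)$ on $[s,s+\delta_0]$, for some $\delta_0\in(0,\xi_1-s)$. Put
$$\Psi(\xi)=\big[\tfrac32\pi\{0.1\delta_0+2.6(\xi-s)\}\big]^{2/3},$$
so that $\Psi'\Psi^{1/2}=2.6\pi$. For large $n$ we have $w_n>\Psi$ on $[s+0.6\delta_0,s+\delta_0]$. By Lemma 9, $w_n<\Psi$ at some point just to the right of $s$.

Let $\xi^*$ be the last point of $[s,s+\delta_0]$ at which $w_n=\Psi$. Lemma 10 applies with $x^*=R\xi^*$ and $\omega^2=\rho^2\Psi(\xi^*)$. Lemma 6, with $W=\chi$ and $J=[x^*-\ell,x^*+\ell]$, gives a datum within $2\ell$ of $x^*$ at which $u_2\ge ce^{-\omega^2}$. After rounding $\omega$, that datum is $(\delta,o(1))$-steep for some fixed $\delta=1/k$. This contradiction proves that $H=d$. ∎

### 4.6. Counting the retained data

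To count zeros of $U$ we need a lower bound on the scale $\rho$.

**Lemma 14.** *Consider samples as in Lemma 13. Let $y_n\in[0,R]$ be at distance at least $3\ell$ from the sources, with $y_n/R\to\xi$, and put $\omega=\rho\,w_*(\xi)^{1/2}$.*

(a) *If $d(\xi)>0$, then for each $\epsilon>0$, eventually $\sup_{|x-y_n|\le\epsilon\rho}|u_2|\ge e^{-\omega^2-\epsilon\rho^2}$.*

(b) *If $d(\xi)=0$, then eventually $\sup_{|x-y_n|\le\rho}|u_2|\ge e^{-C\rho^2}$.*

*Proof.* Suppose the conclusion fails along a subsequence. We claim that, for some $\epsilon'>0$,
$$u_r(x)^2\le e^{-r\omega^2-\epsilon'\rho^2}\qquad(|x-y_n|\le4\omega+2\rho,\quad3/4\le r\le1).\tag{4.18}$$
In case (b) this is Lemma 4(b). In case (a), repeat the proof of Lemma 4(a) with $s=2$, using (4.12). The segment $|x-y_n|\le\epsilon\rho$ has harmonic measure bounded below from the points $x+iy$ with $x$ as in (4.18) and $\omega/2\le y\le3\omega/2$. So we gain a factor $e^{-c\rho^2}$ at these points. Other values of $|y|$ contribute at most $e^{-r\omega^2/2-c\rho^2}$ to (4.5), since the bound on the integrand peaks at $|y|=(2-r)\omega$. This proves (4.18).

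By reflection, assume that no source lies within $cR$ to the right of $y_n$. Move the origin to $y_n$. Take $V=e^{ax}$, with $a=-2\pi/\omega$ in case (a) and $a=0$ in case (b). In both cases $ax-\rho^2w_*\{(y_n+x)/R\}$ decreases at rate at least $c/\rho$ for $0\le x=o(R)$.

By Lemma 13 and (4.12), there is a sequence $\epsilon_n\to0$, with $\epsilon_n\ge\rho^{-0.1}$, having the following properties. The error in (4.12) is at most $\epsilon_n\rho^2$. For $|x|\le2\ell$, the quantity $\rho^2w_*\{(y_n+x)/R\}$ is within $\epsilon_n\rho^2$ of $\omega^2$. Finally, $V|u_2|\ge e^{-\omega^2-\epsilon_n\rho^2}$ somewhere in $[\ell,\epsilon_nR]$.

Take $\tau=\epsilon_n^{-1/2}$ and $J=[0,R/\sqrt\tau]$. Then $\sup|\chi Vu_2|\ge\frac12e^{-\omega^2-\epsilon_n\rho^2}$. By (4.8) and (4.18), the contributions to $e^{\omega^2}\mathcal E$ are at most:

- $\exp(-c\rho^2/\sqrt\tau)$ near the right end of $J$;
- $\exp(-c\rho^2)$ for $|x|\le4\omega+\rho$;
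- $\exp\{2\omega^2/\tau-(4\omega+\rho)^2/4\tau+C\epsilon_n\rho^2\}\le\exp(-c\rho^2/\tau)$ for $4\omega+\rho<|x|\le\ell$, by Lemma 4(a).

Lemma 7 now gives $\cos(a\omega)\to-1$, whereas $\cos(a\omega)=1$. ∎

**Proof of Theorem 3.1.** The first assertion is part of Lemma 1.

*Upper bound.* Consider samples as in Lemma 13. Retained data are zeros of $U$, and we count its real zeros with multiplicity.

By Lemma 14 and compactness, every subinterval of $[0,R]$ of length $2\rho$, at distance at least $3\ell$ from the sources, contains a point at which $|U|\ge e^{-C\rho^2}$. By Jensen's formula it contains $O(\rho^2)$ zeros. Jensen's formula in discs of radius $C\ell$ gives $O(\ell^2)=o(R^{4/3})$ zeros within $4\ell$ of the sources. Hence the $\delta R$-neighbourhoods of the sources contain at most $\{C\delta+o(1)\}R^{4/3}$ zeros in $[0,R]$.

Next take an interval of length $\ell$ whose position, divided by $R$, tends to $\xi$ with $d(\xi)>0$. Put $\omega=\rho\,w_*(\xi)^{1/2}$. Enlarge the interval by $\omega$ at each end, and divide it into pieces of length $\epsilon\rho$. By Lemma 14(a), each piece contains a point $y_k$ with $|U(y_k)|\ge e^{-\omega^2-\epsilon\rho^2}$. By (4.12) and Lemma 4(a),
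$$|U(x+iy)|\le e^{-\omega^2+\omega|y|+o(\rho^2)}$$
on the disc of radius $\omega$ about $y_k$. Jensen's formula gives
$$\sum_{U(z)=0}\log_+\frac{\omega}{|z-y_k|}\le\frac{2\omega^2}\pi+2\epsilon\rho^2.$$
Sum over $k$. Each zero in the original interval contributes at least $\{1-O(\sqrt\epsilon)\}\,2\omega/(\epsilon\rho)$. Letting $\epsilon\to0$, we find at most $\{1+o(1)\}\ell\omega/\pi$ zeros there. Altogether, the number of zeros in $R\mathcal J$ is at most
$$R^{4/3}\Big\{\pi^{-1}\int_{\mathcal J}w_*^{1/2}+o(1)\Big\}.\tag{4.19}$$

*Lower bound.* Fix a small $\epsilon>0$. Divide the part of $[0,R]$ at distance at least $\epsilon R$ from the sources into blocks of length $\rho$, discarding remainders. For a block $I_0$ with centre $R\xi$, put $\omega=\rho\,w_*(\xi)^{1/2}$. We show that, with probability tending to 1, every block contains more than $(1-6\epsilon)\omega\rho/\pi$ retained data.

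Let $I_1$ and $I_2$ be obtained by removing $\epsilon\rho$ and $2\epsilon\rho$ from each end of $I_0$. Put $\chi=G_\tau1_{I_1}$, where $\tau>2$ is now a constant with $(1-\epsilon)\tau<\tau-2$. Consider real trigonometric polynomials $T$ with period $|I_2|$ and frequencies at most $(1-\epsilon)\omega$. They form a space of dimension at least $(1-5\epsilon)\omega\rho/\pi-1$.

Suppose the sample is regular and the set $\mathcal I$ of retained indices in $I_0$ has at most $(1-6\epsilon)\omega\rho/\pi$ elements. Put $k=\lceil\log^2n\rceil$. There is a $k$-dimensional space of such polynomials with $T(x_i)=0$ for $i\in\mathcal I$ and $\int\chi T=0$. Differentiation is injective on this space. By maximising the absolute determinant of the derivatives of a basis at $k$ points, we obtain $y_1,\ldots,y_k\in I_2$ and a basis $T_1,\ldots,T_k$ with
$$T_a'(y_b)=\delta_{ab},\qquad\sup|T_a'|\le1.$$
These objects depend only on $(x_i)_{i\in\mathcal I}$. Each $T_a$ has a zero, so $|T_a|\le\rho$, and Bernstein's inequality gives $|T_a''|\le\omega$.

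Put $F_a=\chi T_a$. By (4.6) with $s=0$ and $r=2$, and by (4.12), $|\int F_a\,d\eta|\le e^{-c\rho^2}$. Also $\int F_a\,dx=0$. Moreover $|\int F_a\,d\mu|\le e^{-c\rho^2}$, because only data outside $I_0$ contribute. Therefore
$$\Big|\sum_{j=1}^nF_a(x_j)\Big|\le e^{-c\rho^2}\qquad(1\le a\le k).\tag{4.20}$$
By (R2), there are distinct indices $j_1,\ldots,j_k\notin\mathcal I$ with $|x_{j_b}-y_b|\le1/R$.

Now fix $\mathcal I$ and $j_1,\ldots,j_k$, and condition on all data except $x_{j_1},\ldots,x_{j_k}$. On the cube $|x_{j_b}-y_b|\le1/R$, the vector of sums in (4.20) has Jacobian within $1/2$ of the identity in operator norm. The subset on which (4.20) holds therefore has diameter at most $4\sqrt k\,e^{-c\rho^2}$, and probability at most $e^{-ck\rho^2/2}$. There are at most $n^{C\rho^2}$ choices of block and indices. Since $k/\log n\to\infty$, the total probability tends to zero.

Summing over blocks and letting $\epsilon\to0$ gives a lower bound matching (4.19). As $\pi^{-1}w_*^{1/2}=(3d/2\pi^2)^{1/3}$, both limits in the theorem follow.

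*Neighbours.* We have shown that, conditional on $\mathcal B_n$, the function $U$ has $N+o_p(N)$ zeros in $[0,R]$, counted with multiplicity. Consider a retained datum, other than the sample extremes, with neither neighbour retained. Either a neighbour is also a zero of $U$, or $U$ is positive at both neighbours and has at least two zeros between them. In each case there is an additional zero, which is shared by at most two such data. Their number is therefore $o_p(N)$. ∎
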